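# Distributed Linear Discriminant Analysis Is Student-$t$ Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed linear discriminant analysis (LDA) averages Fisher rules fitted on $k$ machines. For Gaussian classes, it estimates the same direction as the centralized rule. We ask what it estimates for other classes, when the dimension $p$ is proportional to the local sample size $n/k$. We show that the one-shot average converges, up to an explicit change of threshold, to the linear rule obtained by fitting multivariate Student $t$ distributions with $n/k-p$ degrees of freedom. The classes need not be elliptical or have finite means. The proof rests on a deterministic equivalent for the inverse sample covariance matrix that does not require quadratic forms in an observation to concentrate. As a result, splitting the data can be better than pooling them. For balanced Gaussian scale mixtures, the one-shot rule has excess error of order $p/n$, with an explicit constant, for every polynomial tail. The centralized rule has this rate if and only if fourth moments are finite, and it is inconsistent when the tail index is below two.

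*Key words and phrases:* Deterministic equivalent, distributed learning, heavy tails, linear discriminant analysis, M-estimator of scatter, relative efficiency.

## 1. Introduction

When $n$ observations are held by $k$ machines, a simple strategy is to fit a model on each machine and average the fits. The average is usually treated as a cheap substitute for the centralized estimator, and theory measures how much it loses (Rosenblatt and Nadler, 2016). In homoscedastic linear regression, for example, its relative efficiency never exceeds one (Dobriban and Sheng, 2021). Gains from splitting are known in problems with nonstandard rates (Banerjee, Durot, and Sen, 2019), when the average is replaced by a robust merging step (Minsker, 2019), and in operator-norm estimation of a Gaussian covariance matrix (Lodhia, Levin, and Levina, 2022).

For linear discriminant analysis (LDA), Tian and Gu (2017) studied averaging under sparsity. Li and Zhao (2022) introduced a one-shot and a two-round estimator that need no sparsity, and analyzed them for Gaussian classes with $p/n\to0$ and $kp/n\to c\in[0,1)$. When $c>0$, every local precision matrix is inconsistent. Its bias, however, is only the scalar factor $1/(1-c)$, so the two-round rule is fully efficient for balanced classes. They proved efficiency of the one-shot rule only for $c=0$, remarked that its accuracy might otherwise have no constant limit, and left non-Gaussian classes open.

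In this study, we ask what these two rules estimate when $c>0$ and the classes are not Gaussian. It is not Fisher's rule. The one-shot rule estimates the linear rule built from the Student $t$ maximum likelihood locations and scatter matrix, with $n/k-p$ degrees of freedom. The two-round rule uses a $t$ scatter matrix but keeps the ordinary means. Thus, a plain average of nonrobust estimators solves a robust estimating equation, and the number of machines is its tuning parameter. For Gaussian scale mixtures, we compute the resulting gain or loss exactly. The limiting relative efficiency can be strictly greater than one.

Our main tool is a deterministic equivalent. The one used by Li and Zhao (2022) comes from Dobriban and Sheng (2021), and covers elliptical models whose scales are bounded away from zero and infinity. Results for dependent coordinates rely on concentration of quadratic forms (Louart and Couillet, 2018), as do the recent, much finer local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026). The closest work is that of Niu et al. (2025), who obtained the fixed-point equation (3.1) below for rows sampled from a finite matrix. They require a sample size of order at least $p\log p$ times a maximal leverage ratio, in which case all weights in the equation tend to one. We allow any fixed aspect ratio below one, unbounded observations, and weights that remain random in the limit. To our knowledge, the connection between averaging and $t$ likelihood has not been made before.

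We borrow several techniques. Absorbing locations into a larger scatter matrix follows Kent and Tyler (1991). Our bound on the smallest eigenvalue uses a smoothing argument in the spirit of Mourtada (2022), and our comparison argument resembles that of Yates (1995). The scalar quantities in Section 3.3 have counterparts in El Karoui's (2010, 2013) work on Markowitz portfolios.

Section 2 defines the rules, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\xi\|_{L_q}=(E|\xi|^q)^{1/q}$. The symbol $\preceq$ denotes the positive semidefinite order, and $e_j$ is a standard basis vector. For a vector $x$, put $r(x)=1+\|x\|^2/p$. The positive constants $C$ and $\eta$ may change between occurrences and depend only on the constants in our conditions; $C_q$ may also depend on $q$.

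## 2. Distributed LDA and the Student $t$ Rule

### 2.1 Centralized and distributed LDA

Let $P_1$ and $P_2$ be the class distributions on $\mathbb R^p$, with expectations $E_1$ and $E_2$ and prior probabilities $\pi_1$ and $\pi_2$. All observations are independent. Each machine holds $m=n/k$ of them, of which $\pi_jm$ come from $P_j$. Put
$$c=p/m,\qquad \nu=m-p,\qquad L=\log(\pi_2/\pi_1).$$

A vector $\beta=(w^\top,w_0)^\top\in\mathbb R^{p+1}$ defines the rule that assigns a new observation $H$ to class 1 when $w^\top H+w_0>L$. Two locations and a precision matrix give the coefficients
$$\beta(a_1,a_2,\Theta)=\begin{pmatrix}\Theta(a_1-a_2)\\ -\tfrac12(a_1+a_2)^\top\Theta(a_1-a_2)\end{pmatrix}.$$

Let $\hat\mu_j$ and $\widehat\Sigma$ be the class means and the pooled within-class covariance matrix of the full sample, with divisor $n$. Let $\hat\mu_j^{(l)}$ and $\widehat\Sigma^{(l)}$ be their versions on machine $l$, with divisor $m$. Let $\widehat\Sigma^{(l)}_{two}$ be the local covariance matrix centered at the global means $\hat\mu_j$. Inverses are denoted by replacing $\Sigma$ with $\Theta$. The three rules of Li and Zhao (2022) are
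$$\hat\beta_{cen}=\beta(\hat\mu_1,\hat\mu_2,\widehat\Theta),\qquad \hat\beta_{one}=\frac1k\sum_{l=1}^k\beta(\hat\mu_1^{(l)},\hat\mu_2^{(l)},\widehat\Theta^{(l)}),\qquad \hat\beta_{two}=\frac1k\sum_{l=1}^k\beta(\hat\mu_1,\hat\mu_2,\widehat\Theta_{two}^{(l)}).$$
Their accuracies given the training data are $\hat A_{cen}$, $\hat A_{one}$, and $\hat A_{two}$. The relative efficiency of the one-shot rule is $\hat R_{one}=\hat A_{one}/\hat A_{cen}$. All three rules are invariant under invertible affine changes of coordinates.

### 2.2 The Student $t$ rule

Suppose we fit two multivariate $t$ distributions to $P_1$ and $P_2$ by maximum likelihood, using $\nu$ degrees of freedom, locations $a_1,a_2$, and a common scatter matrix $V\succ0$. With the weights
$$\omega_j(x)=\frac{\nu+p}{\nu+(x-a_j)^\top V^{-1}(x-a_j)},$$
the likelihood equations are
$$E_j\{\omega_j(x)(x-a_j)\}=0,\quad j=1,2, \tag{2.1}$$
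$$V=\sum_{j=1}^2\pi_jE_j\{\omega_j(x)(x-a_j)(x-a_j)^\top\}. \tag{2.2}$$
The integrands are bounded, so no moments are needed. We do not assume that $P_j$ is a $t$ distribution. We call $\beta(a_1,a_2,V^{-1})$ the Student $t$ rule.

## 3. Theoretical Properties

### 3.1 Deterministic equivalent of the local precision matrix

Fix $\kappa\in(0,1/2)$ and $K\ge1$. We use the following conditions.

**(C1)** $\kappa\le c\le1-\kappa$ and $\min(\pi_1,\pi_2)\ge\kappa$.

**(C2)** For $x\sim P_j$, $j=1,2$, and every unit vector $v$: (i) $v^\top x$ has a density bounded by $K$; (ii) $E\,r(x)^\kappa\le K$; and (iii) $E\exp[(v^\top x)^2/\{Kr(x)\}]\le2$.

Part (ii) asks only for a moment of arbitrarily small order. Part (iii) restricts the direction of $x$, and allows its length to be heavy-tailed and to depend on the direction.

For example, (C2) holds for $x=\mu+\sqrt g\,\Sigma^{1/2}\zeta$, where $\zeta\sim N_p(0,I)$ and $g>0$ are independent, provided that $\|\mu\|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $Eg^{-1/2}$, and $Eg^\kappa$ are bounded. Here (iii) follows because $\sqrt p\,\zeta/\|\zeta\|$ is uniformly sub-Gaussian. Condition (C2) is preserved under arbitrary mixtures. It is also preserved, with a larger $K$, when the density is multiplied by a bounded function.

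Let $x_1,\dots,x_m$ be the observations on one machine, and let $j(i)$ be the class of $x_i$. Consider either of the choices

(a) $z_i=(x_i^\top,e_{j(i)}^\top)^\top\in\mathbb R^{p+2}$;

(b) $z_i=x_i-\mu_{j(i)}\in\mathbb R^p$, where $\mu_1,\mu_2$ are deterministic and $\|\mu_j\|\le K$.

Put $G=(m^{-1}\sum_iz_iz_i^\top)^{-1}$, and consider the equation
$$Q^{-1}=M(Q),\qquad M(Q)=\frac1m\sum_{i=1}^mE\frac{z_iz_i^\top}{1+z_i^\top Qz_i/m}. \tag{3.1}$$

**Proposition 1.** *Under (C1) and (C2), for $p\ge C$, equation (3.1) has a unique positive definite solution $Q_*$. It satisfies $C^{-1}I\preceq Q_*\preceq CI$ and*
$$\|EG-Q_*\|\le Cp^{-1/2}.$$
*Moreover, for $q\ge2$, $p\ge C_q$, and every deterministic matrix $B$,*
$$\|\mathrm{tr}\{B(G-Q_*)\}\|_{L_q}\le C_q\|B\|_*\,p^{-1/2}.$$

In case (b), the substitution $Q^{-1}=(1-c)V$ turns (3.1) into (2.2) with $a_j=\mu_j$ and $\nu=m-p$. This identity links averaging to $t$ likelihood.

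### 3.2 Limits of the distributed rules

Given a solution of (2.1)–(2.2), put $\bar\omega_j=E_j\omega_j(x)$ and
$$b=\frac{\bar\omega_2^{-1}-1+c}{2\pi_2}-\frac{\bar\omega_1^{-1}-1+c}{2\pi_1}.$$

**Theorem 1.** *Under (C1) and (C2), for $p\ge C$, equations (2.1)–(2.2) with $\nu=n/k-p$ have a solution. Every solution satisfies $\|a_j\|\le C$, $C^{-1}I\preceq V\preceq CI$, and*
$$E\big\|(1-c)\hat\beta_{one}-\beta(a_1,a_2,V^{-1})-b\,e_{p+1}\big\|^2\le C\Big(\frac1k+\frac1p\Big), \tag{3.2}$$
$$E\Big\|\frac{1-c}{k}\sum_{l=1}^k\widehat\Theta^{(l)}-V^{-1}\Big\|\le C\Big(\sqrt{\frac{\log p}{k}}+\frac1{\sqrt p}\Big). \tag{3.3}$$

Suppose that $k,p\to\infty$ and that $\|a_1-a_2\|$ stays away from zero. Under (C2), unit projections of $H$ are uniformly tight and have bounded densities. Hence, with probability tending to one, the one-shot rule makes the same decision as the Student $t$ rule with threshold $(1-c)L-b$.

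**Theorem 2.** *Assume (C1) and (C2), and let $p\to\infty$. Suppose that the classes have means $\mu_j$ with $\|\mu_j\|\le K$, and that $\epsilon_n=\max_j\|\hat\mu_j-\mu_j\|\to_p0$. Then, for large $p$, equation (2.2) with $a_j=\mu_j$ has a unique solution $V_0$, and*
$$\big\|(1-c)\hat\beta_{two}-\beta(\mu_1,\mu_2,V_0^{-1})\big\|=O_p(k^{-1/2}+p^{-1/2}+\epsilon_n).$$

The extra round of communication therefore replaces the robust locations with ordinary means. Theorem 1 also settles the Gaussian case left open by Li and Zhao (2022). Write
$$A(s)=\pi_1\Phi(\delta/2-s/\delta)+\pi_2\Phi(\delta/2+s/\delta),$$
which attains the Bayes accuracy at $s=L$.

**Corollary 1.** *Let $P_j=N_p(\mu_j,\Sigma)$, with fixed priors and fixed Mahalanobis distance $\delta>0$. If $p,k\to\infty$ and $c\to c_0\in(0,1)$, then*
$$\hat A_{one}\to_pA\{(1-c_0)L+c_0\sinh L\}.$$

The limit is thus constant, and it is the Bayes accuracy for balanced classes. The two-round limit of Li and Zhao (2022) is $A\{(1-c_0)L\}$. Its threshold error is $-c_0L$, against $c_0(\sinh L-L)=O(L^3)$ for the one-shot rule. For slightly unbalanced classes, the one-shot rule is the more accurate of the two.

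### 3.3 Relative efficiency

We now compare the rules in a model where the Student $t$ rule is a Bayes rule.

**(C3)** $\pi_1=\pi_2=1/2$, and $P_j$ is the law of $\mu_j+\sqrt g\,\Sigma^{1/2}\zeta$, with $\zeta\sim N_p(0,I)$ independent of $g>0$. The law of $g$ is fixed, with $Eg^{-1/2}<\infty$ and $Eg^\kappa<\infty$ for some $\kappa>0$. The quantity $\delta^2=(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2)>0$ is fixed.

No bound on the eigenvalues of $\Sigma\succ0$ is needed. Let $F(s)=E\Phi(s/\sqrt g)$ and $f=F'$. The Bayes accuracy is $A_*=F(\delta/2)$.

Put $h(s)=s/(1+s)$. For $\gamma\in(0,1)$, define $t_\gamma$ by $Eh(t_\gamma g)=\gamma$, and set
$$\rho_\gamma=\frac{E\{h(t_\gamma g)^2\}}{\gamma},\qquad \Lambda(\gamma)=\frac{\rho_\gamma}{\gamma(1-\rho_\gamma)}+\frac{4\gamma}{\delta^2t_\gamma(1-\gamma)^2}.$$
When $Eg^2<\infty$, also set $\Lambda(0)=Eg^2/(Eg)^2+4Eg/\delta^2$.

**Theorem 3.** *Assume (C3), and let $p,k\to\infty$ with $c\to c_0\in(0,1)$.*

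*(i) The one-shot rule satisfies*
$$\frac np(A_*-\hat A_{one})\to_p\frac{\delta f(\delta/2)}4\Lambda(c_0)<\infty.$$

*(ii) If $Eg^2<\infty$, the same holds for $\hat A_{cen}$ with $\Lambda(0)$ in place of $\Lambda(c_0)$. If $Eg^2=\infty$, then $(n/p)(A_*-\hat A_{cen})\to_p\infty$.*

*(iii) Suppose that $P(g>s)$ is regularly varying with index $-\tau/2$, where $0<\tau<2$, and that $\log n=o(p)$. Let $\sigma_0^2=\lim_{\gamma\downarrow0}\gamma^2/t_\gamma$. This limit is zero for $\tau>1$ and infinite for $\tau<1$, and is assumed to exist for $\tau=1$. Then*
$$\hat A_{cen}\to_pF\Big\{\frac\delta2\Big(\frac2\tau+\frac{4\sigma_0^2}{\delta^2}\Big)^{-1/2}\Big\}.$$
*In particular, $\hat R_{one}$ converges in probability to a constant greater than one.*

For $1<\tau<2$, pooling multiplies the effective Mahalanobis distance by $\sqrt{\tau/2}$, even though $n/p\to\infty$. For $\tau<1$, the centralized rule is asymptotically no better than a coin toss. In both cases, the one-shot rule computed from the same data attains the Bayes accuracy at the Gaussian rate.

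Splitting can also help when the centralized rule has the right rate.

**Corollary 2.** *Assume (C3) and $Eg^2<\infty$, and put $\theta_s=Eg^s/(Eg)^s\in[1,\infty]$ for $s=2,3$. The right derivative of $\Lambda$ at zero is*
$$\Lambda'(0)=3\theta_2^2-2\theta_3+\frac{4Eg}{\delta^2}(2-\theta_2)\in[-\infty,\infty).$$
*If it is negative, then for all sufficiently small $c_0>0$, the one-shot rule has a strictly smaller asymptotic excess error than the centralized rule.*

## 4. Examples

The numbers below are evaluations of the limiting formulas, not simulation results.

**Example 1.** (Student $t$ classes) Let $g=\tau/\chi^2_\tau$. For $\tau\le4$, the ratio of the centralized to the one-shot excess error diverges for every $c_0\in(0,1)$. For $4<\tau\le6$, we have $\theta_3=\infty$, so a small $c_0$ helps for every $\delta$. For $\tau>6$, $\Lambda'(0)<0$ exactly when
$$\tau<10\quad\text{and}\quad\delta^2>\frac{4\tau(\tau-4)(\tau-6)^2}{(\tau-2)^3(10-\tau)}.$$
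For Cauchy classes, $\sigma_0^2=\pi/2$. With $\delta=2$, the limiting accuracies are $0.750$ for the one-shot rule and $0.655$ for the centralized rule.

**Example 2.** (Contaminated normal classes) Let $g=1$ with probability $0.99$ and $g=100$ otherwise, and let $\delta=2$. Then $\Lambda(0)\approx27.5$. Taking $t_{c_0}=1/9$ gives $c_0\approx0.108$ and $\Lambda(c_0)\approx3.11$. Splitting reduces the excess error almost ninefold, although all moments are finite.

**Example 3.** (Unequal covariance matrices) Let $P_j=N_p(\mu_j,\Sigma_j)$, with $\|\mu_j\|$, $\|\Sigma_j\|$, and $\|\Sigma_j^{-1}\|$ bounded. The weights are bounded and concentrate, so (2.1)–(2.2) give $a_j=\mu_j+o(1)$ and
$$V=\sum_j\pi_j\bar\omega_j\Sigma_j+o(1),\qquad \bar\omega_j^{-1}=1-c+c\,\mathrm{tr}(V^{-1}\Sigma_j)/p+o(1).$$
Splitting downweights the more dispersed class. It moves the discriminant direction within the family of Anderson and Bahadur (1962), so the bias is in general no longer a scalar factor.

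## 5. Discussion

When the local sample size is proportional to the dimension, distributed LDA targets the Student $t$ rule with $n/k-p$ degrees of freedom. It can therefore be worth splitting a sample that fits on one machine.

Our results have limits. Condition (C2)(iii) excludes rare, very large outliers in a common direction, and we claim no protection against them. We do not know whether the bias rate $p^{-1/2}$ is sharp under (C2). We also leave open the boundary $c\to1$, where (2.2) formally becomes the equation for Tyler's scatter functional.

## Supplementary Material

Throughout, $p$ is sufficiently large. In Sections S1 and S2, $z_i$ is either choice from Section 3.1, $r_i=r(z_i)$, and $u_i=z_i/\sqrt{r_i}$. Since $r_i$ is within a constant factor of $r(x_i)$, (C2) gives a constant $K_1$ such that, for all unit $v$,
$$\|u_i\|^2=p(1-1/r_i),\qquad Er_i^\kappa\le K_1,\qquad E\exp\{(v^\top u_i)^2/K_1\}\le2. \tag{S.1}$$
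For an index set $\mathcal D$, write $G_{\mathcal D}=(m^{-1}\sum_{i\notin\mathcal D}z_iz_i^\top)^{-1}$, and write $G_i$ when $\mathcal D=\{i\}$.

### S1. Two bounds on the local precision matrix

**Lemma S1.** *If $|\mathcal D|\le2$ and $p\ge C_q$, then $E\|G_{\mathcal D}\|^q\le C_q$.*

*Proof.* For an index set $J$, define the matrix $\Sigma_J$ by
$$\theta^\top\Sigma_J\theta=\min_{d_1,d_2}\frac1m\sum_{i\in J}(\theta^\top x_i+d_{j(i)})^2.$$
It is increasing in $J$. Put $N=\lceil(m+p)/2\rceil$ and $D=\lfloor(m-p)/4\rfloor$, so that $N-2\ge p+D$ and $m-2-N\ge D$.

Fix $J$ with $|J|=N$ and a unit vector $\theta$. Suppose $J$ meets $s\in\{1,2\}$ classes. Within each class, subtract one reference value from the other values $\theta^\top x_i$. The $N-s$ differences have joint density at most $K^{N-s}$. The event $\theta^\top\Sigma_J\theta\le t^2$ confines them to an ellipsoid whose volume is at most $m$ times that of a ball of radius $t\sqrt m$. Indeed, a class of size $N_j$ contributes a quadratic form with determinant $1/N_j$. Hence,
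$$P(\theta^\top\Sigma_J\theta\le t^2)\le C^mt^{N-2},\qquad 0<t\le4. \tag{S.2}$$

Let $t\le1$ and $R\ge2$. Let $\mathcal E_J$ be the event that $\mathrm{tr}\,\Sigma_J\le R^2p$ and $v^\top\Sigma_Jv\le t^2$ for some unit $v$. On this event, the mean of $\theta^\top\Sigma_J\theta$ over the ball of radius $t/R$ about $v$ is at most $2t^2$. Thus, at least half of that ball lies in
$$\{\theta:1/2\le\|\theta\|\le3/2,\ \theta^\top\Sigma_J\theta\le4t^2\}.$$
Bound the expected volume of this set by (S.2). Markov's inequality then gives
$$P(\mathcal E_J)\le C^m(R/t)^pt^{N-2}\le C^mR^pt^D.$$

The probability that at least $D$ observations have $\|x_i\|^2>R^2p$ is at most $2^m(KR^{-2\kappa})^D$. Otherwise, some $J\subset\mathcal D^c$ of size $N$ has $\mathrm{tr}\,\Sigma_J\le R^2p$. Take a union bound over $J$ and choose $R=2t^{-D/(2p)}$. For $\lambda_0=\lambda_{\min}(\Sigma_{\mathcal D^c})$, we obtain
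$$P(\lambda_0\le t^2)\le C^m(t^{D/2}+t^{\kappa D^2/p})\le(Ct)^{\eta m}.$$
Therefore, $E\lambda_0^{-q}\le C_q$. This proves case (b), where $G_{\mathcal D}^{-1}\succeq\Sigma_{\mathcal D^c}$.

In case (a), let $v=(\theta^\top,d_1,d_2)^\top$ satisfy $v^\top G_{\mathcal D}^{-1}v\le1$. Then $\|\theta\|\le\lambda_0^{-1/2}$. Summing over the $N_j$ retained observations of class $j$, define
$$\alpha_j=\frac1m\sum\frac1{r(x_i)},\qquad \tilde x_j=\frac1m\sum\frac{x_i}{r(x_i)}.$$
The Cauchy–Schwarz inequality gives $|\theta^\top\tilde x_j+d_j\alpha_j|\le1$. Hence, $|d_j|\le\alpha_j^{-1}(1+\|\tilde x_j\|\lambda_0^{-1/2})$.

By the arithmetic–geometric mean inequality and Jensen's inequality,
$$E\alpha_j^{-q}\le C^q\{E_jr(x)^{q/N_j}\}^{N_j}\le C^qK^{q/\kappa}.$$
The vectors $x_i/r(x_i)$ have norms at most $\sqrt p$, and their means have norms at most $C$ by (C2)(iii). The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E\|\tilde x_j\|^q\le C_q$. Since $\|G_{\mathcal D}\|$ is the supremum of $\|v\|^2$ over the vectors considered, Hölder's inequality finishes the proof. ∎

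The next lemma replaces the usual upper bound on the sample covariance matrix, which fails under heavy tails.

**Lemma S2.** *For each deterministic unit $v$, $P(v^\top Gv<\eta)\le Ce^{-\eta p}$. The same holds for $G_{\mathcal D}\succeq G$, $|\mathcal D|\le2$.*

*Proof.* We first show that $v$ is far from the span of any small set of long observations. Put $y_0=v$ and $y_i=u_i/\sqrt p$. Fix $J\subset\{1,\dots,m\}$ of size $s=\lfloor\eta_1m\rfloor$, and a unit vector $\alpha$ indexed by $\{0\}\cup J$.

For $i\in J$, let $W_i=\sum_{i'<i}\alpha_{i'}y_{i'}$, where the sum is over $\{0\}\cup J$. Put
$$T^2=\sum_{i\in J}(y_i^\top W_i)^2/\|W_i\|^2,$$
with $0/0=0$. Successive conditioning in (S.1) gives $E\exp(pT^2/K_1)\le2^s$.

Suppose $T\le1/32$. Expanding squares shows that the largest norm $W^*$ of a partial sum, including the full sum, satisfies $W^{*2}\le1+2TW^*$. Thus, $W^*\le2$. If $O_J$ is the off-diagonal part of the Gram matrix of $(y_i)_{i\in\{0\}\cup J}$, then
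$$|\alpha^\top O_J\alpha|=2\Big|\sum_{i\in J}\alpha_iy_i^\top W_i\Big|\le\frac18.$$
A $1/4$-net of the sphere now gives $\|O_J\|\le1/4$ for all $J$, except with probability
$$\binom ms9^{s+1}2^s\exp\{-p/(1024K_1)\}.$$
This is exponentially small when $\eta_1$ is a small constant.

Next, choose a constant $R\ge2$ so large that $P(r_i>R)\le1/2$, and that $J_R=\{i:r_i>R\}$ has more than $s$ elements with probability at most $2^m(K_1R^{-\kappa})^s\le e^{-p}$. Outside the exceptional events, the Gram matrix of $v$ and $(y_i)_{i\in J_R}$ has smallest eigenvalue at least $1/2-1/4$. Let $\theta$ be the projection of $v$ onto the orthogonal complement of $\{z_i:i\in J_R\}$. Then $v^\top\theta=\|\theta\|^2\ge1/4$.

Condition only on $J_R$ and $(z_i)_{i\in J_R}$, which determine $\theta$. The other observations are independent, and each is conditioned on an event of probability at least $1/2$. By (S.1), the conditional mean of $\exp\{\sum_{i\notin J_R}(\theta^\top u_i)^2/K_1\}$ is at most $4^m$. Thus, $\theta^\top G^{-1}\theta\le2RK_1$, except with probability $4^me^{-2m}$. Outside all exceptional events,
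$$v^\top Gv\ge\frac{(v^\top\theta)^2}{\theta^\top G^{-1}\theta}\ge\frac1{32RK_1}.\qquad∎$$

### S2. Proof of Proposition 1

Put $\bar G=EG$. The two lemmas give $\eta I\preceq\bar G\preceq CI$.

*Step 1: Concentration.* Let $|\mathcal D|\le1$, $i\notin\mathcal D$, and $G'=G_{\mathcal D\cup\{i\}}$. For a unit vector $v$, the Sherman–Morrison formula gives
$$0\le v^\top(G'-G_{\mathcal D})v=\frac{(v^\top G'z_i)^2}{m(1+z_i^\top G'z_i/m)}\le\|G'\|.$$
Since $G'$ is independent of $z_i$, Lemma S2 shows that
$$1+z_i^\top G'z_i/m\ge\eta r_i, \tag{S.3}$$
except with probability $Ce^{-\eta p}$. On (S.3), the difference is at most $C(v^\top G'u_i)^2/m$. Using the bound $\|G'\|$ elsewhere, we find from (S.1) and Lemma S1 that its $L_q$ norm is at most $C_q/p$.

In particular, $\|EG_i-\bar G\|\le C/p$. Also, the martingale differences of $v^\top G_{\mathcal D}v$, obtained by revealing one observation at a time, have $L_q$ norms at most $C_q/p$. Burkholder's inequality and polarization give, for unit $v,v'$,
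$$\|v^\top(G_{\mathcal D}-\bar G)v'\|_{L_q}\le C_qp^{-1/2},\qquad|\mathcal D|\le1. \tag{S.4}$$

*Step 2: An approximate fixed point.* Put $s_i=z_i^\top G_iz_i/m$ and $\bar s_i=z_i^\top\bar Gz_i/m$, so that $\eta r_i\le1+\bar s_i\le Cr_i$. For unit $v,v'$, the identity $G^{-1}G=I$ reads
$$v^\top v'=\frac1m\sum_iT_i,\qquad T_i=\frac{(v^\top z_i)(z_i^\top G_iv')}{1+s_i}.$$
Define $\bar T_i$ in the same way, with $\bar s_i$ in place of $s_i$. Then $\|\bar T_i\|_{L_2}\le C$. By independence and Step 1,
$$\frac1m\sum_iE\bar T_i=v^\top M(\bar G)\bar Gv'+O(1/p).$$

Let $\mathcal E$ be the event that $1+s_i\ge\eta r_i$ for all $i$. By (S.3), its complement has exponentially small probability. On $\mathcal E$,
$$|T_i-\bar T_i|\le C\,|v^\top u_i|\,|u_i^\top G_iv'|\,\frac{|u_i^\top(G_i-\bar G)u_i|}{m}.$$
The first two factors have bounded moments. The last has $L_2$ norm at most $Cp^{-1/2}$, by (S.4) applied conditionally on $u_i$. Only the randomness of $G_i$ is used here, which is why quadratic forms in $z_i$ need not concentrate. Multiplying the identity by $1_{\mathcal E}$ and taking expectations gives
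$$\|M(\bar G)-\bar G^{-1}\|\le Cp^{-1/2}. \tag{S.5}$$

*Step 3: Stability.* For a unit vector $v$, the function
$$t\mapsto t\,v^\top M(t\bar G)v=\frac1m\sum_iE\frac{t(v^\top z_i)^2}{1+t\bar s_i}$$
is increasing. On $[1/2,2]$, its derivative is at least $\eta m^{-1}\sum_iE\{(v^\top z_i)^2/r_i^2\}$.

We claim that this is bounded below by a positive constant. Since the $r_i$ are uniformly tight, it suffices that $P(|v^\top z_i|\ge\eta)\ge1/2$ in one class. In case (b), this follows from (C2)(i). In case (a), write $v=(\theta^\top,d_1,d_2)^\top$. If $\|\theta\|$ is below a small constant, then $\max_j|d_j|\ge1/2$, and $P_j(|\theta^\top x|\le1/4)\ge1/2$ by (C2)(ii)–(iii). Otherwise, (C2)(i) applies again.

Put $\varepsilon=p^{-1/2}$. By the claim and (S.5), there is $\lambda=1+C\varepsilon$ such that, for all $t\ge\lambda$,
$$tM(t\bar G)\succeq(1+\varepsilon)\bar G^{-1},\qquad t^{-1}M(\bar G/t)\preceq(1+\varepsilon)^{-1}\bar G^{-1}. \tag{S.6}$$
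Let $\mathcal I=\{Q:\bar G/\lambda\preceq Q\preceq\lambda\bar G\}$. Since $M$ reverses the semidefinite order, we have three consequences for $Q\succ0$.

**(F1)** If $Q^{-1}\succeq M(Q)$, then $Q\preceq\lambda\bar G$. To see this, let $t$ be minimal with $Q\preceq t\bar G$, and choose $v\ne0$ with $v^\top\bar G^{-1}v=t\,v^\top Q^{-1}v$. The right side is at least $t\,v^\top M(t\bar G)v$, which contradicts (S.6) if $t>\lambda$.

**(F2)** If $Q^{-1}\preceq(1+\varepsilon/2)M(Q)$, then $Q\succeq\bar G/\lambda$. Let $t$ be minimal with $\bar G/t\preceq Q$. For some $v\ne0$,
$$v^\top\bar G^{-1}v=t^{-1}v^\top Q^{-1}v\le(1+\varepsilon/2)\,t^{-1}v^\top M(\bar G/t)v,$$
which again contradicts (S.6) if $t>\lambda$.

**(F3)** If $\widetilde M$ is continuous on $\mathcal I$ and $M\preceq\widetilde M\preceq(1+\varepsilon)M$ there, then $Q^{-1}=\widetilde M(Q)$ has a solution in $\mathcal I$. Indeed, (S.6) shows that $Q\mapsto\widetilde M(Q)^{-1}$ maps $\mathcal I$ into itself, so Brouwer's theorem applies.

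Taking $\widetilde M=M$ gives a solution $Q_*\in\mathcal I$, and hence $\|\bar G-Q_*\|\le Cp^{-1/2}$. The trace bound follows from (S.4) and the singular value decomposition of $B$.

For uniqueness, let $Q$ and $Q'$ be solutions, and let $t$ be minimal with $Q\preceq tQ'$. If $t>1$, the argument for (F1) gives $v\neq0$ with
$$v^\top M(Q')v\ge t\,v^\top M(tQ')v>v^\top M(Q')v,$$
which is impossible. Thus, $Q\preceq Q'$, and symmetry gives equality. ∎

### S3. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Use choice (a). Given positive weight functions $\tilde\omega_j$, define
$$o_j=\pi_jE_j\tilde\omega_j,\qquad a_j=\frac{E_j(\tilde\omega_jx)}{E_j\tilde\omega_j},\qquad W=\sum_j\pi_jE_j\{\tilde\omega_j(x-a_j)(x-a_j)^\top\}.$$
With $\mathsf A=(a_1,a_2)$, block inversion gives
$$Q:=\Big\{\sum_j\pi_jE_j(\tilde\omega_jzz^\top)\Big\}^{-1}=\begin{pmatrix}W^{-1}&-W^{-1}\mathsf A\\-\mathsf A^\top W^{-1}&\mathrm{diag}(o_j^{-1})+\mathsf A^\top W^{-1}\mathsf A\end{pmatrix}. \tag{S.7}$$
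Thus, $z^\top Qz=(x-a_j)^\top W^{-1}(x-a_j)+o_j^{-1}$ in class $j$.

For any $Q\succ0$, let $\ell_j(Q)\in[0,\|Q\|]$ be the minimum over $x$ of $z^\top Qz$ in class $j$. Define the continuous map
$$\widetilde M(Q)=\sum_j\pi_jE_j\frac{zz^\top}{1+\{z^\top Qz-\ell_j(Q)\}/m}.$$
By (S.7), solutions of $Q^{-1}=\widetilde M(Q)$ correspond exactly to solutions of (2.1)–(2.2), through
$$W=(1-c)V,\qquad\tilde\omega_j=(1-c)\omega_j,\qquad o_j=(1-c)\pi_j\bar\omega_j.$$
Moreover,
$$M(Q)\preceq\widetilde M(Q)\preceq(1+\|Q\|/m)M(Q).$$
A solution therefore exists by (F3). For any solution, (F1) gives $Q\preceq\lambda\bar G$. Then $\|Q\|/m\le\varepsilon/2$, so (F2) applies. Every solution thus lies in $\mathcal I$. This gives $\|Q-EG\|\le Cp^{-1/2}$ and the bounds on $V$ and $a_j$.

The matrix $G$ also has the form (S.7), with $(\widehat\Sigma^{(l)},\hat\mu_j^{(l)},\pi_j)$ in place of $(W,a_j,o_j)$. Hence, the local coefficient vector is an affine function $\mathcal L(G)$. Its slope consists of the first $p$ entries of $G(e_{p+2}-e_{p+1})$, and its intercept is
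$$\tfrac12\big(G_{p+2,p+2}-\pi_2^{-1}-G_{p+1,p+1}+\pi_1^{-1}\big).$$
The map $\mathcal L$ is Lipschitz for the operator norm, with an absolute constant. Substituting (S.7) gives
$$(1-c)\mathcal L(Q)=\beta(a_1,a_2,V^{-1})+b\,e_{p+1}.$$
Now $\hat\beta_{one}$ averages $k$ independent copies of $\mathcal L(G)$. Their second moments are bounded by Lemma S1, and their mean is within $Cp^{-1/2}$ of $\mathcal L(Q)$. This proves (3.2).

The upper left blocks give $\|(1-c)E\widehat\Theta^{(l)}-V^{-1}\|\le Cp^{-1/2}$. For fixed symmetric matrices $B_l$ and independent random signs $\epsilon_l$, we have
$$E\Big\|\sum_l\epsilon_lB_l\Big\|\le\Big\{2\log(2p)\sum_l\|B_l\|^2\Big\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Symmetrization and Lemma S1 now give (3.3). ∎

*Proof of Theorem 2.* Use choice (b). Proposition 1 gives the unique solution $V_0=Q_*^{-1}/(1-c)$. Let $\widetilde\Sigma^{(l)}$ be the local covariance matrix centered at the true means, and put $B_l=\|\widehat\Theta^{(l)}\|$.

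Both $\widetilde\Sigma^{(l)}$ and $\widehat\Sigma^{(l)}_{two}$ dominate $\widehat\Sigma^{(l)}$. By the triangle inequality, the square roots of their quadratic forms at a unit vector differ by at most $\epsilon_n$. Hence, each is at most $(1+\epsilon_n\sqrt{B_l})^2$ times the other, and
$$\|\widehat\Theta_{two}^{(l)}-\widetilde\Theta^{(l)}\|\le B_l\{(1+\epsilon_n\sqrt{B_l})^2-1\}.$$
The $B_l$ have bounded moments, so
$$\Big\|\hat\beta_{two}-\frac1k\sum_l\beta(\mu_1,\mu_2,\widetilde\Theta^{(l)})\Big\|=O_p(\epsilon_n).$$
The summands are independent with bounded second moments. Their mean is within $Cp^{-1/2}$ of $\beta(\mu_1,\mu_2,Q_*)$, which proves the theorem. ∎

*Proof of Corollary 1.* By affine invariance, take $\Sigma=I$ and $\mu_1=-\mu_2=\delta e_1/2$. By symmetry, $(\mu_1,\mu_2,\varsigma I)$ solves (2.1)–(2.2) when $Eh\{\chi_p^2/(\varsigma\nu)\}=c$. This equation gives $\varsigma\to1$ and $\bar\omega_j=1$. Therefore,
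$$b=\frac c2(\pi_2^{-1}-\pi_1^{-1})=-c\sinh L.$$
By Theorem 1, the limiting rule compares $\delta e_1^\top H$ with $(1-c_0)L+c_0\sinh L$. ∎

### S4. Proofs of Theorem 3 and Corollary 2

By affine invariance, take $\Sigma=I$ and $\mu_1=-\mu_2=\delta v/2$ for a unit vector $v$. Then (C2) holds. If the slope $w$ makes an angle $\varphi$ with $v$, the accuracy is
$$A=\frac12F\Big(\frac\delta2\cos\varphi+\frac{w_0}{\|w\|}\Big)+\frac12F\Big(\frac\delta2\cos\varphi-\frac{w_0}{\|w\|}\Big). \tag{S.8}$$
As $\varphi\to0$ and $w_0/\|w\|\to0$, Taylor expansion gives
$$A_*-A=\frac{\delta f(\delta/2)}4\tan^2\varphi\,\{1+o(1)\}+O(w_0^2/\|w\|^2). \tag{S.9}$$
Because $f$ is symmetric and unimodal, every intercept also satisfies
$$|A-\tfrac12|\le F(\tfrac\delta2|\cos\varphi|)-\tfrac12,\qquad A_*-A\ge\frac{\delta f(\delta/2)}4\sin^2\varphi. \tag{S.10}$$

**Lemma S3.** *Let $(w,w_0)$ be the LDA coefficients from a balanced sample of size $N$, and let $p\to\infty$. Put $\gamma=p/N$, $t=t_\gamma$, $\rho=\rho_\gamma$, and $\sigma^2=\gamma^2/t$. Assume either*

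*(A) $\gamma\to c_0\in(0,1)$; or*

*(B) $\gamma\to0$, $\log N=o(p)$, and $P(g>s)$ is regularly varying with index $-\tau/2\in(-1,0)$.*

*Then*
$$\frac\gamma t\,v^\top w=\delta+o_p(1+\sigma),\qquad\frac\gamma t\,w_0=O_p\Big(\frac{\sigma+\sigma^2}{\sqrt p}\Big),$$
$$\frac{\gamma^2}{t^2}\|w\|^2=\Big\{\frac{\delta^2}{1-\rho}+\frac{4\sigma^2}{(1-\gamma)^2}\Big\}\{1+o_p(1)\}.$$
*In case (B), $1-\rho\to\tau/2$, and $\sigma^2$ is regularly varying in $t$ at zero with index $\tau-1$.*

*Proof.* Put $\psi(s)=Eh(sg)$. In case (B), integration by parts and Potter's bounds give
$$\psi(t)=\int_0^\infty\frac{P(g>u/t)}{(1+u)^2}\,du\sim\frac{\pi\tau/2}{\sin(\pi\tau/2)}P(g>1/t).$$
Since $\psi$ is concave, $1-\rho=t\psi'(t)/\psi(t)\to\tau/2$. The claim about $\sigma^2=\psi(t)^2/t$ follows as well.

In both cases, $t$ is bounded, and $\psi(at)/\psi(t)$ converges to a strictly increasing function of $a>0$. Chebyshev's inequality gives, for fixed $a$,
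$$\frac1p\sum_ih(atg_i)=\frac{\psi(at)}{\psi(t)}+o_p(1),\qquad\frac1p\sum_i\frac{tg_i}{(1+tg_i)^2}=1-\rho+o_p(1). \tag{S.11}$$

Let $\Xi$ have rows $\sqrt{g_i}\zeta_i^\top$. In this proof, put $G=(\Xi^\top\Xi)^{-1}$, and let $G_i$ omit row $i$. For small constants $a_0,\eta>0$, more than $(1+\eta)p+1$ of the $g_i$ exceed $a_0/t$ with probability tending to one. The smallest singular value of an $N'\times p$ standard Gaussian matrix is below $\sqrt{N'}-\sqrt p-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $\log N=o(p)$, it follows that $\max_i\|G_i\|\le Ct/p$ with probability tending to one.

Bernstein's inequality for Gaussian quadratic forms and eigenvalue interlacing now give, uniformly in $i$,
$$s_i:=\zeta_i^\top G_i\zeta_i=\mathrm{tr}\,G+o_p(t),\qquad\zeta_i^\top G_i^2\zeta_i=\mathrm{tr}\,G^2+o_p(t^2/p).$$
The Sherman–Morrison formula gives the identities
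$$p=\sum_ih(g_is_i),\qquad\mathrm{tr}\,G=\sum_i\frac{g_i\,\zeta_i^\top G_i^2\zeta_i}{(1+g_is_i)^2}.$$
Apply (S.11) and monotonicity to the first. Then apply (S.11) and $\mathrm{tr}\,G^2\ge(\mathrm{tr}\,G)^2/p$ to the second. We obtain
$$\mathrm{tr}\,G=t\{1+o_p(1)\},\qquad\mathrm{tr}\,G^2=\frac{t^2\{1+o_p(1)\}}{p(1-\rho)}. \tag{S.12}$$

Let $y\in\{\pm1\}^N$ hold the labels. Put $Y=(\mathbf 1,y)/\sqrt N$, $U=G\Xi^\top Y$, and $Z=Y^\top\Xi U$. For a symmetric matrix $B$ and a uniformly random signed permutation matrix $O$, each entry of $Y^\top O^\top BOY-N^{-1}\mathrm{tr}(B)I_2$ has second moment at most $2\,\mathrm{tr}(B^2)/N^2$. The law of $\Xi$ is invariant under signed row permutations. Taking $B=\Xi G\Xi^\top$ and $B=\Xi G^2\Xi^\top$ therefore gives
$$Z=\gamma\{I_2+O_p(p^{-1/2})\},\qquad U^\top U=\frac tN\{I_2+o_p(1)\}. \tag{S.13}$$

We have $N\widehat\Sigma=\Xi^\top(I-YY^\top)\Xi$. The midpoint of the sample means is $\Xi^\top Ye_1/\sqrt N$, and their difference is $\delta v+2\Xi^\top Ye_2/\sqrt N$. The Woodbury identity gives
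$$\frac wN=\delta Gv+U(I-Z)^{-1}\Big(\delta U^\top v+\frac{2e_2}{\sqrt N}\Big),\qquad w_0=-e_1^\top(I-Z)^{-1}\big(\delta\sqrt N\,U^\top v+2Ze_2\big).$$

By rotation invariance, we may take $v$ uniform on the sphere and independent of $\Xi$. Then
$$v^\top G^sv=p^{-1}\mathrm{tr}(G^s)\{1+o_p(1)\},\qquad s=1,2,$$
$$\|U^\top v\|+\frac pt\|U^\top Gv\|=O_p\big(\sqrt{t/(Np)}\big).$$
Substituting these estimates, (S.12), and (S.13) into the formulas for $w$ and $w_0$ proves the lemma. ∎

*Proof of Theorem 3(i).* Let $w_\perp^{(l)}$ be the part of the $l$th local slope orthogonal to $v$. Lemma S1 bounds every fixed moment of the local coefficients. Lemma S3(A) therefore gives
$$E\,v^\top w^{(l)}\to\delta t_{c_0}/c_0,\qquad E\|w_\perp^{(l)}\|^2\to(\delta t_{c_0}/c_0)^2\,c_0\Lambda(c_0).$$
The $w_\perp^{(l)}$ are independent and spherically symmetric in dimension $p-1$. Hence, the sum of the cross terms in $k^{-1}\|\sum_lw_\perp^{(l)}\|^2$ has variance $O(1/p)$. By the law of large numbers, the averaged slope satisfies $k\tan^2\varphi\to_pc_0\Lambda(c_0)$, with $\cos\varphi>0$ with probability tending to one.

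Negating the data and exchanging the classes shows that each local intercept has mean zero. Its variance is $O(1/p)$ by (S.4). The averaged intercept is thus $O_p\{(kp)^{-1/2}\}$. Since $c/k=p/n$, (S.9) gives the result.

*Proof of Theorem 3(iii).* Apply Lemma S3(B) with $N=n$. If $\sigma_0<\infty$, then $w_0/\|w\|\to_p0$ and
$$\cos\varphi\to_p(2/\tau+4\sigma_0^2/\delta^2)^{-1/2},$$
so (S.8) applies. If $\sigma_0=\infty$, then $\cos\varphi\to_p0$, and (S.10) applies. The statement on $\hat R_{one}$ follows from (i).

*Proof of Theorem 3(ii).* Take $v=e_1$. Split the $n\times p$ noise matrix into its first column $\xi$ and the remaining block $B$. The rows of $B$ are $\sqrt{g_i}\zeta_i^\top$, now with $\zeta_i\in\mathbb R^{p-1}$. Put $B^+=(B^\top B)^{-1}B^\top$.

For balanced classes, $\hat\beta_{cen}$ is a positive multiple of the least squares coefficients of $y$ on $(x,1)$. Denote these by $(\alpha_1,\alpha_\perp,\alpha_0)$. The normal equations give
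$$\alpha_\perp/\alpha_1=(1/\alpha_1-\delta/2)B^+y-(\alpha_0/\alpha_1)B^+\mathbf 1-B^+\xi, \tag{S.14}$$
and the norm of this vector is $|\tan\varphi|$.

For a function $a\ge0$, let $S_a=n^{-1}\sum_ia(g_i)\zeta_i\zeta_i^\top$. Given $B$ and the $g_i$,
$$B^+\xi\sim N(0,\Gamma/n),\qquad\Gamma=S_g^{-1}S_{g^2}S_g^{-1}.$$
For bounded $a$, we have $\|S_a-Ea(g)I\|\to_p0$ because $p/n\to0$ (Vershynin, 2018, Theorem 4.6.1). Truncation yields two further facts:

- If $Ea(g)<\infty$, then $\lambda_{\min}(S_a)\ge Ea(g)-o_p(1)$ and $\|S_a-Ea(g)I\|_*=o_p(p)$.
- If $Ea(g)=\infty$, then $\lambda_{\min}(S_a)\to_p\infty$.

First suppose $Eg^2<\infty$. These facts give $\|\Gamma-\theta_2I\|_*=o_p(p)$. Hence,
$$\frac np\|B^+\xi\|^2\to_p\theta_2,\qquad\|\Gamma\|=o_p(p).$$
Sign symmetry of the rows of $B$, used as in (S.13), shows that $(n/p)\|B^+y\|^2$ and $(n/p)\|B^+\mathbf 1\|^2$ both tend to $1/Eg$ in probability. The inner product of $B^+y$ and $B^+\xi$ has conditional mean zero and conditional variance at most $\|B^+y\|^2\|\Gamma\|/n=o_p(p^2/n^2)$.

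Let $\Pi=BB^+$. By sign symmetry, $E\|\Pi y\|^2=E\|\Pi\mathbf 1\|^2=p-1$. The conditional mean of $\|\Pi\xi\|^2$ is $\mathrm{tr}(S_g^{-1}S_{g^2})=O_p(p)$. Thus, the Gram matrix of $(I-\Pi)(\mathbf 1,y,\xi)$, divided by $n$, equals
$$\mathrm{diag}(1,1,Eg)+O_p(p/n+n^{-1/2}).$$
The pair $(\alpha_0,\alpha_1)$ is obtained by regressing $(I-\Pi)y$ on $(I-\Pi)\mathbf 1$ and $(I-\Pi)(\delta y/2+\xi)$. Hence, $\alpha_0=o_p(\sqrt{p/n})$ and $1/\alpha_1-\delta/2\to_p2Eg/\delta$. Equation (S.14) now gives
$$\frac np\tan^2\varphi\to_p\theta_2+\frac{4Eg}{\delta^2}=\Lambda(0),$$
and (S.9) applies.

Now suppose $Eg^2=\infty$. We claim that, for each fixed $T$, at least half of the eigenvalues of $\Gamma$ exceed $T$ with probability tending to one. If $Eg<\infty$, this follows from the two facts above and $\Gamma\succeq\lambda_{\min}(S_{g^2})S_g^{-2}$.

If $Eg=\infty$, then $\|S_g^{-1}\|\to_p0$. For fixed $R$, the matrix $J=S_g^{-1}S_{g1(g>R)}$ therefore satisfies $\|J-I\|\to_p0$. The Cauchy–Schwarz inequality gives
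$$\Gamma\succeq JJ^\top/\|S_{1(g>R)}\|.$$
The denominator tends to $P(g>R)$, so taking $R$ large proves the claim.

By (S.14), $|\tan\varphi|$ is at least the distance from $B^+\xi$ to the span of $B^+y$ and $B^+\mathbf 1$. This span is determined by $B$. By interlacing, the projection of $B^+\xi$ onto its orthogonal complement has at least $(p-1)/2-2$ conditional covariance eigenvalues above $T/n$. Thus, $(n/p)\tan^2\varphi\ge T/3$ with probability tending to one. Since $T$ is arbitrary and $n/p\to\infty$, (S.10) finishes the proof. ∎

*Proof of Corollary 2.* Rescale $g$ to have mean one, which replaces $\delta^2$ with $\delta^2/Eg$. As $t=t_\gamma\downarrow0$,
$$\gamma=t-\theta_2t^2+o(t^2),\qquad E\{h(tg)^2\}=t^2\{\theta_2-t\,d(t)\},$$
where $d(t)=t^{-1}E[g^2\{1-(1+tg)^{-2}\}]$. Here $t\,d(t)\to0$ by dominated convergence, and $d(t)\to2\theta_3$ by monotone convergence. Hence, $\rho_\gamma=\theta_2t+o(t)$. In terms of the original $\delta$ and $Eg$,
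$$\Lambda(\gamma)=\{\theta_2-t\,d(t)\}\{1+3\theta_2t+o(t)\}+\frac{4Eg}{\delta^2}\{1+(2-\theta_2)t+o(t)\}.$$
Since $\gamma/t\to1$, this gives the derivative. The final assertion follows from Theorem 3. ∎
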